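# Short Proofs for Incentivized Exploration in Two-sided Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ngo, Potluru and Veloso [2024] propose a two-stage recommendation policy for matching markets: a warm start by hidden exploration, followed by inverse gap weighting. They claim that both stages are incentive-compatible for both sides of the market, and that the second has regret $O(N\sqrt{dT\log T})$. We show that the incentive claims are false as printed, correct them, and give short, self-contained proofs. The warm-start proof takes three inequalities. It allows a smaller batch size and meets the claimed completion time. For the second stage, one pointwise inequality turns the regret bound into the incentive guarantee.

## 1 Introduction

Picture a hiring platform with two applicants and two employers, where each side has a common favorite on the other side. To learn about the remaining pairs, the platform must persuade people to try them, and either member of a pair can refuse. Ngo, Potluru and Veloso [2024], henceforth NPV, address this problem in two stages. Their Theorem 3.2 collects initial samples of every pair, and their Theorem 3.3 learns at low regret from those samples. We treat both.

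Neither theorem can be proved exactly as printed. In particular, NPV's warm-start proof adds two participants' constraints and checks only the sum. On some priors meeting its hypothesis, no policy satisfies the constraints separately. Our theorems are therefore corrected versions, which establish each participant's own constraint.

**Overview of results.**

1. We prove the warm-start guarantee for batch size $L\ge 1/(\tau\rho-\epsilon)$, below NPV's threshold. Exploration is handled by one observation: changing a policy with probability $1/L$ changes each incentive by at most $1/L$.
2. We prove the guarantee for inverse gap weighting with NPV's tuning. The incentive proof notes that a user who always refuses action $A$ earns no more than the best other action. It needs no concentration inequality, matrix-estimation theorem or regression oracle.
3. We give counterexamples to the printed statements, which explain the corrections (Appendix B).

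Related work is in Appendix A and the proofs are in Appendix C.

## 2 Preliminary

**Notation.** As in NPV's Section 3, $N=2$ agents and $N=2$ arms arrive at each step. We keep the letter $N$ to ease comparison. An *atom* $e=ij$ pairs agent $i$ with arm $j$. Two distinct atoms are *rivals* if they share an agent or an arm. An *action* is a matching. The perfect matchings are
$$X=\{12,21\},\qquad D=\{11,22\}.$$
The rivals of an atom in one of them are exactly the atoms of the other.

**Reward formulation and Bayesian priors.** The means $\mu_e\in[0,1]$ are drawn from a common prior, with arbitrary correlations. Given $\mu$, each atom $e$ has an i.i.d. sequence of rewards with mean $\mu_e$ and variance at most $\sigma^2$. One reward is revealed each time $e$ is matched. This includes NPV's model $\mu_{ij}=x_i^\top\Sigma a_j$ with sub-Gaussian noise. We write $\mu_A=\sum_{e\in A}\mu_e$.

**Preferences.** From NPV's ordering of the prior means, we use only $\mathbb E\mu_{11}\ge\max\{\mathbb E\mu_{12},\mathbb E\mu_{21}\}$.

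**Incentive-compatibility.** Each participant is told their own recommended partner and assumes that earlier participants complied. For a random action $R$, define
$$g_{e,f}(R)=\mathbb E\big[(\mu_e-\mu_f)\mathbf 1\{e\in R\}\big].$$

**Definition 2.1.** A random action $R$ is *two-sided $\epsilon$-BIC* (Bayesian incentive-compatible) if $g_{e,f}(R)\ge\epsilon\Pr[e\in R]$ for all rivals $e,f$. A policy is two-sided $\epsilon$-BIC if each of its recommendations is.

This is NPV's definition, with deviations ranging over the *other* partners. It suffices to show $g_{e,f}(R)\ge\epsilon$ for each atom $e$ that can be recommended. Since $|\mu_e-\mu_f|\le1$, any two random actions satisfy
$$|g_{e,f}(R)-g_{e,f}(R')|\le\Pr[R\ne R'].\tag{1}$$

## 3 Incentivized exploration for two agents and two arms

### 3.1 Initial exploration with Hidden Exploration

NPV assume that each candidate action has a "fighting chance". Given $k\ge n_{\mathcal P}$ samples of the earlier actions, it beats every other action by $\tau$ in posterior mean, with probability at least $\rho$.

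For single atoms we use this assumption unchanged. For perfect matchings it compares only total rewards, which is insufficient (Example B.1). There the comparison must be made for each participant.

**Assumption 3.1 (Fighting chance for each participant).** Let $S_1$ consist of $k$ samples of atom $11$. Let $S_2$ consist of $S_1$ and $k$ samples of each atom of $X$. There are $n_{\mathcal P}\in\mathbb N$ and $\tau,\rho\in(0,1)$ such that, for $k\ge n_{\mathcal P}$, each of the following events has probability at least $\rho$:
$$F_1=\{\mathbb E[\mu_e-\mu_f\mid S_1]\ge\tau\ \text{ for all }e\in X,\ f\in D\},$$
$$F_2=\{\mathbb E[\mu_f-\mu_e\mid S_2]\ge\tau\ \text{ for all }e\in X,\ f\in D\}.$$

**Algorithm 1 (Hidden Exploration).** The inputs are integers $k$ and $L$.

1. For $k$ steps, make no recommendation and record the reward of $11$, which forms unprompted. Set the exploit action to $A^*=\{11\}$.
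2. Run phase $\psi=1$ with candidate $X$, then phase $\psi=2$ with candidate $D$. In each phase:
   - If $F_\psi$ holds, set $A^*$ to the candidate.
   - Choose a uniformly random set $Q$ of $k$ of the next $Lk$ steps.
   - At steps in $Q$, recommend the candidate and record its rewards. At the other steps, recommend $A^*$.

This differs from NPV's pseudocode in three ways. It fixes the order of candidates, which they leave unspecified. It tests posterior means, as their proof does. A failed test leaves $A^*$ unchanged instead of resetting it to $\{11\}$ (see Remark C.1).

**Theorem 3.2.** *Let $k\ge n_{\mathcal P}$, $0<\epsilon<\tau\rho$ and*
$$L\ge\frac1{\tau\rho-\epsilon}.$$
*In each case below, the policy is two-sided $\epsilon$-BIC and records at least $k$ samples of every atom within $(1+N^2L)k$ steps.*

*(a) Perfect matchings. Assumption 3.1 holds and the policy is Algorithm 1.*

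*(b) Single atoms. The candidates are the $N^2$ atoms in a fixed order, and NPV's assumption holds. The policy runs one phase per candidate. It sets $A^*$ to the candidate if the candidate leads all other atoms by $\tau$ in posterior mean, given the recorded samples. Otherwise it sets $A^*=\emptyset$, meaning no recommendation.*

Steps without a recommendation are unavoidable in (b), by Example B.2.

NPV require at least $L\ge1+(2+2\epsilon)/(\tau\rho-2\epsilon)$, which presupposes $\epsilon<\tau\rho/2$. Every such $L$ meets our condition. Throughout that range of $\epsilon$, we may take $k=n_{\mathcal P}$ and $L=\lceil2/(\tau\rho)\rceil$. The number of steps is then at most $13n_{\mathcal P}/(\tau\rho)$, within their claimed $T_0=N^2(1+N^2)n_{\mathcal P}/(\tau\rho)$.

### 3.2 Accelerated Exploration with Inverse Gap Weighting

Let $\mathcal A$ be any family of actions with $2\le|\mathcal A|\le N^2$. It may consist of the perfect matchings, or of the $N^2$ single atoms (NPV's proof counts $N^2$ actions). Start with $n\ge1$ samples of every atom, and number the steps from $1$.

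At step $t$, let $H_t$ be the data so far, let $m=m^{(t)}=\mathbb E[\mu\mid H_t]$, and let $b$ maximize $m_A$ over $\mathcal A$. The recommendation $A_t$ is drawn from
$$p_A=\frac1{N^2+\gamma(m_b-m_A)}\quad(A\ne b),\qquad p_b=1-\sum_{A\ne b}p_A.$$
Following NPV, we set $\gamma=C_0N/\sqrt{\phi_t}$, where $C_0>0$ and
$$\phi_t=\mathbb E\big[(\mu_{A_t}-m_{A_t})^2\mid H_t\big]$$
is the mean squared prediction error. Appendix C.2 checks that this tuning is well defined.

Let $A^\circ$ maximize $\mu_A$ over $\mathcal A$. We measure regret in expectation, including over the prior, and write $\mathrm{reg}_t=\mathbb E[\mu_{A^\circ}-\mu_{A_t}]$. Define the *lead* of an action and its smallest expected values by
$$\ell_A(v)=\max_Bv_B-\max_{B\ne A}v_B,\qquad \Delta_t=\min_A\mathbb E\,\ell_A(m^{(t)}),\qquad \Delta=\min_A\mathbb E\,\ell_A(\mu).$$

**Theorem 3.3.** *Let $c=2/C_0+C_0/4$ and $\epsilon>0$.*

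*(a) The total regret satisfies $\sum_{t\le T}\mathrm{reg}_t\le cN\sigma\sqrt{8T(1+\ln T)}$.*

*(b) Suppose that either*
$$\Delta_t>\epsilon\ \text{ and }\ n\ge\frac{N^5\sigma^2}{C_0^2(\Delta_t-\epsilon)^2},\qquad\text{or}\qquad\Delta>\epsilon\ \text{ and }\ n\ge\frac{c^2N^5\sigma^2}{(\Delta-\epsilon)^2}.$$
*Then $\mathbb E[(\mu_A-\mu_{A'})\mathbf 1\{A_t=A\}]\ge\epsilon$ for all distinct $A,A'\in\mathcal A$. In particular, if the actions are the $N^2$ atoms, then $A_t$ is two-sided $\epsilon$-BIC.*

*(c) For any $\mathcal A$, suppose that $A^\circ$ is almost surely unique and contains each atom used by $\mathcal A$ with positive probability. If $A^\circ$ is two-sided $\epsilon'$-BIC for some $\epsilon'>\epsilon$, then the policy is two-sided $\epsilon$-BIC once $n$ exceeds a constant independent of $T$. Conversely, if any two-sided $\epsilon$-BIC policy on $\mathcal A$ has regret $o(T)$, then $A^\circ$ is two-sided $\epsilon$-BIC.*

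Part (a) gives NPV's rate without the factor $\sqrt d$. The inequality in (b) is the one their proof sets out to establish. Their formal statement (their Theorem C.2) asks for
$$n\ge\frac{N^6C_1^2\kappa^4\sigma^2dr}{4C_0^2(\ell_b(m)-\epsilon N^2)^2},$$
where $C_1$ is an absolute constant, $\kappa\ge1$ and $1\le r<d$. The realized lead $\ell_b(m)$ does not control incentives (Example B.3), so we replace it by $\Delta_t$. After this correction, our first requirement on $n$ is no larger than theirs, up to $C_1$, because $Ndr\ge4$.

Our second requirement depends only on the prior and covers all steps at once. Part (c) extends the two-sided guarantee to perfect matchings, under a condition that is necessary up to the boundary case $\epsilon'=\epsilon$.

When the hypotheses of both theorems hold, the stages combine by taking $k=\max\{n_{\mathcal P},n\}$. The recorded samples have the required law because each $Q$ is independent of the rewards.

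## 4 Conclusion and Future Work

Both incentive guarantees follow by comparison with a policy that does not explore. The warm start rarely departs from its exploit action, and inverse gap weighting earns nearly as much as the best action. Theorem 3.2(a) uses the fact that there are only two perfect matchings. We leave open which priors allow a warm start by perfect matchings in larger markets.

## A Related Work

**Incentivized exploration.** The model originates with Kremer et al. [2014]. Hidden exploration and the fighting-chance assumption are due to Mansour et al. [2015]. Slivkins [2019, Section 11.4] gives the simplest treatment we know, for one participant and two arms. From this literature we borrow the step that derives the favorite's constraint by complementation. The idea behind (1), that strict incentives survive rare exploration, also underlies Mansour et al. [2016].

We know of no treatment of the two-sided theorems other than NPV's. Their proof, like the textbook one, decomposes the incentive according to the sign of the posterior gap and the exploration coin. Applying (1) first removes that calculation. Keeping the exploit action after a failed test then gives every participant a positive margin, even when prior means tie.

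**Inverse gap weighting.** The rule is due to Abe and Long [1999] and Foster and Rakhlin [2020]. The one-step regret calculation in Appendix C.2 is the standard one from that line of work (see Foster et al. [2021, Proposition 5.2]), reproduced in full. Li et al. [2026] combine the rule with a warm start, for one-sided incentives with a negative margin. NPV invoke Jun et al. [2019] for estimation and Foster and Rakhlin for a high-probability regret bound given an oracle. We prove the expected-regret bound directly.

**Incentives from learning guarantees.** Sellke and Slivkins [2021], Hu et al. [2022] and Kalvit et al. [2024] use concentration bounds to show that particular algorithms become BIC after a warm start. The closest idea to our Lemma C.2 is that of Ramalingam et al. [2026], who derive approximate incentives from swap regret when arrival times are uncertain. Lemma C.2 keeps the lead term, and so yields a positive margin at a known step.

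## B Counterexamples to the printed statements

All three examples respect NPV's ordering of prior means. They fit the bilinear model with $d=3$: take standard basis vectors as profiles, and let $\Sigma$ be the matrix $(\mu_{ij})$ bordered by zeros.

**Example B.1 (Comparing total rewards is not enough).** Rewards are noiseless, with
$$\mu_{12}=0.2,\qquad\mu_{21}=0.6,\qquad\mu_{22}=0.1,\qquad\mu_{11}\text{ uniform on }\{0.3,1\}.$$
One sample of $11$ reveals the state. In the low state, $X$ beats every other matching by at least $0.1$. In the high state, $D$ does. So NPV's assumption holds for these candidates with $n_{\mathcal P}=1$, $\tau=0.1$ and $\rho=1/2$.

However, $\mu_{12}<\mu_{11}$ and $\mu_{22}<\mu_{21}$ surely. No two-sided BIC policy ever recommends $12$ or $22$, so none recommends $X$ or $D$. Such a policy also loses at least $0.1$ per step against the best matching. Both printed theorems therefore fail for perfect matchings, whichever algorithm is used.

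**Example B.2 (With single atoms, the platform may have to stay silent).** Rewards are noiseless, and $10(\mu_{11},\mu_{12},\mu_{21},\mu_{22})$ is uniform on
$$(0,5,0,0),\quad(5,0,1,0),\quad(5,1,9,0),\quad(5,2,5,6).$$
Each atom leads by at least $0.1$ in one state. A sample of $11$ detects the first state, and a sample of $12$ identifies every state. So NPV's assumption holds for the order $12,21,22,11$, with $\tau=0.1$ and $\rho=1/4$.

After samples of $11$ alone, ten times the posterior mean is $(0,5,0,0)$ or $(5,1,5,2)$. In both cases $11$ ties with $21$, and $22$ is no better than $21$. None of these three atoms can be recommended with a positive margin. Always recommending $12$ fails too, since $\mathbb E\mu_{12}<\mathbb E\mu_{11}$. Thus no policy that always makes a recommendation at step $k+1$ is two-sided $\epsilon$-BIC for any $\epsilon>0$. This includes NPV's algorithm, for all parameter values.

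**Example B.3 (The realized lead is not enough).** Modify Example B.1 by taking $\mu_{11}$ uniform on $\{0.8,1\}$, Gaussian noise, and single atoms as actions. Then $\ell_b(m)\ge0.2$ always, so NPV's sample requirement holds for $\epsilon<0.05$ and large $n$. Yet inverse gap weighting recommends $22$ with positive probability, and $22$ is surely worse than both of its rivals.

## C Proofs

### C.1 Warm-start proofs

**Proof of Theorem 3.2.** The counts of samples and steps are immediate. At any step of a phase, the recommendation differs from $A^*$ with probability at most $1/L\le\tau\rho-\epsilon$. By (1), it suffices to prove
$$g_{e,f}(A^*)\ge\tau\rho\tag{2}$$
for each atom $e$ that the phase can recommend and each rival $f$.

(a) Fix $e\in X$ and $f\in D$, and put $G=\mu_e-\mu_f$. The event $F_1$ is determined by $S_1$, and both events are determined by $S_2$. Conditioning on these samples gives
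$$\mathbb E[G\mathbf 1_{F_1}]\ge\tau\rho,\qquad\mathbb E[G\mathbf 1_{F_1\cap F_2}]\le0,\qquad\mathbb E[-G\mathbf 1_{F_2}]\ge\tau\rho.$$

- *Atoms $12$ and $21$.* The event $\{A^*=X\}$ is $F_1$ in phase 1 and $F_1\setminus F_2$ in phase 2. The first two inequalities give (2).
- *Atom $11$.* It lies in $A^*$ exactly when $e$ does not. Hence $g_{11,e}(A^*)=\mathbb E[\mu_{11}-\mu_e]+g_{e,11}(A^*)\ge\tau\rho$.
- *Atom $22$.* Only phase 2 recommends it, and there $\{22\in A^*\}=F_2$. The third inequality gives (2).

(b) A phase recommends only its candidate $e$. The event $\{e\in A^*\}$ is determined by the recorded samples and has probability at least $\rho$. On it, the posterior mean of $\mu_e-\mu_f$ is at least $\tau$. This gives (2). ∎

**Remark C.1.** Suppose that in (a) a failed test resets $A^*$ to $\{11\}$, as in NPV. Phase 1 and the argument for $22$ are unchanged. Phase 2 now recommends $11$ surely and never recommends $12$ or $21$. So that version is two-sided $\epsilon$-BIC exactly when $11$ leads both rivals by at least $\epsilon$ in prior mean.

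### C.2 Accelerated Exploration Proofs

**Lemma C.2 (Incentive is at least lead minus regret).** *For every $v\in\mathbb R^{\mathcal A}$ and all $A,A',R\in\mathcal A$ with $A\ne A'$,*
$$(v_A-v_{A'})\mathbf 1\{R=A\}\ \ge\ \ell_A(v)-\big(\max_Bv_B-v_R\big).$$

*Proof.* The right side equals $v_R-\max_{B\ne A}v_B$. This is at most $v_A-v_{A'}$ if $R=A$, and at most $0$ otherwise. ∎

**Proof of Theorem 3.3.** Since $A_t$ is drawn with fresh randomness, $m=\mathbb E[\mu\mid H_t,A_t]$.

*Prediction error.* Actions have at most $N$ atoms, and conditional means minimize squared error. So any estimates $y_e$ computed from $H_t$ satisfy
$$\mathbb E\phi_t\le N\sum_e\mathbb E\big[\mathbf 1\{e\in A_t\}(\mu_e-y_e)^2\big].$$
The average of the first $s$ rewards of an atom has mean squared error at most $\sigma^2/s$. First take $y_e$ to be the average of the first $n$ rewards. Then take it to be the average of all rewards so far, and sum over $t$. Each pair $(e,s)$ contributes at most once, because playing $e$ increases its sample count. The two choices give
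$$\mathbb E\phi_t\le\frac{N^3\sigma^2}{n},\qquad\sum_{t\le T}\mathbb E\phi_t\le N^3\sum_{s=n}^{n+T-1}\frac{\sigma^2}{s}\le8\sigma^2(1+\ln T).\tag{3}$$

*(a) Regret.* The definition of $p$ implies $p_b\ge1/N^2$. Hence
$$\sum_Ap_A(m_b-m_A)\le\frac{N^2}{\gamma},\qquad\frac1{\gamma p_A}\le\frac{N^2}\gamma+m_b-m_A\quad\text{for all }A.\tag{4}$$
By the AM–GM inequality,
$$\mu_{A^\circ}-m_{A^\circ}\le\frac1{\gamma p_{A^\circ}}+\frac\gamma4\,p_{A^\circ}(\mu_{A^\circ}-m_{A^\circ})^2.$$
Combining this with both parts of (4) yields
$$\mu_{A^\circ}-\sum_Ap_Am_A\le\frac{2N^2}\gamma+\frac\gamma4\sum_Ap_A(\mu_A-m_A)^2.$$
The left side has expectation $\mathrm{reg}_t$. Given $H_t$, the right side has expectation $2N^2/\gamma+\gamma\phi_t/4=cN\sqrt{\phi_t}$. By Jensen's inequality and (3),
$$\mathrm{reg}_t\le cN\sqrt{\mathbb E\phi_t}\le\frac{cN^{5/2}\sigma}{\sqrt n}.\tag{5}$$
Sum the first inequality in (5) over $t$, and apply Cauchy–Schwarz and (3). This proves (a).

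*(b) Incentives.* By (4), Jensen's inequality and (3), we have $\mathbb E[m_b-m_{A_t}]\le\mathbb E[N^2/\gamma]\le N^{5/2}\sigma/(C_0\sqrt n)$. Take expectations in Lemma C.2 with $R=A_t$, once for $v=m$ and once for $v=\mu$. The two left sides have the same expectation, so
$$\mathbb E\big[(\mu_A-\mu_{A'})\mathbf 1\{A_t=A\}\big]\ge\max\left\{\Delta_t-\frac{N^{5/2}\sigma}{C_0\sqrt n},\ \ \Delta-\frac{cN^{5/2}\sigma}{\sqrt n}\right\}.$$
Under either hypothesis this is at least $\epsilon$.

*(c) General actions.* Let $Z=\ell_{A^\circ}(\mu)$, which is almost surely positive. For any policy and any $\delta>0$, Markov's inequality gives
$$\Pr[A_t\ne A^\circ]\le\Pr[Z<\delta]+\mathrm{reg}_t/\delta.$$
By (1), the slack $g_{e,f}(A_t)-\epsilon\Pr[e\in A_t]$ therefore tends to the corresponding slack of $A^\circ$ as $\mathrm{reg}_t\to0$, uniformly over steps and policies.

If $A^\circ$ is two-sided $\epsilon'$-BIC, its slack is at least $(\epsilon'-\epsilon)\Pr[e\in A^\circ]>0$ for each atom $e$ used by $\mathcal A$. The first claim then follows from (5). Conversely, regret $o(T)$ forces $\mathrm{reg}_t\to0$ along a subsequence. Each slack of $A^\circ$ is then a limit of nonnegative numbers. ∎

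**The tuning is well defined.** Given $H_t$, the value $\phi_t$ must solve
$$\phi=\sum_Ap_A\operatorname{Var}(\mu_A\mid H_t),$$
where $p$ is computed with $\gamma=C_0N/\sqrt\phi$. The right side is continuous and bounded for $\phi>0$. If some variance is positive, the right side is at least a positive multiple of $\sqrt\phi$ near $0$, because $p_A\ge1/(N^2+\gamma N)$. A positive solution therefore exists, and we take the largest. If all the variances vanish, we set $\phi_t=0$ and recommend $b$. The conditional regret is then zero, and the bounds on $\mathrm{reg}_t$ and $\mathbb E[m_b-m_{A_t}]$ still hold.
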